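# Benign Landscapes for Recovering $K$ Communities via Squared Low-rank Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite programming (SDP) recovers a planted partition down to the information-theoretic threshold. With two communities, the SDP can be replaced by a low-rank Burer–Monteiro factorization whose second-order critical points all give the correct partition. With $K\ge3$ communities, the SDP has an inequality constraint for each pair of vertices, and to our knowledge no factorization with this guarantee was known. We obtain one by giving each vertex a unit vector in $\mathbb R^K$ and squaring the inner products. For every fixed $K$ and unknown, unequal community sizes, all second-order critical points recover the partition exactly, down to the sharp threshold. Below the threshold, their error decays with the Chernoff exponent. If the vectors have quaternion entries, both conclusions survive the addition of arbitrary edges inside communities.

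## 1 Introduction

Community detection asks for a partition of a graph into densely connected groups. Let $A$ be the adjacency matrix of a graph on $n$ vertices. In the planted partition model with $K$ communities, maximum likelihood estimation takes the form
$$
\max_{G_1\sqcup\dots\sqcup G_K=[n]}\ \sum_{k=1}^K\sum_{i,j\in G_k}C_{ij},\qquad C=A-\tau(\mathbf 1\mathbf 1^T-\mathrm{Id}),\tag{1}
$$
for a suitable scalar $\tau$. This problem is NP-hard in general. On random instances, however, an SDP relaxation solves it down to the threshold for exact recovery (Hajek et al., 2016; Agarwal et al., 2017; Perry and Wein, 2017).

The SDP has of order $n^2$ variables. The usual remedy is to factor its matrix variable and run a local method (Burer and Monteiro, 2003). This is justified when the landscape is *benign*, meaning that every second-order critical point is globally optimal. For $K=2$, a line of work beginning with Bandeira et al. (2016) has established this down to the sharp threshold (McRae et al., 2024; Rakoto Endor and Waldspurger, 2024; McRae, 2025).

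Those results use the fact that the two-community SDP constrains only the diagonal of a positive semidefinite matrix. For $K\ge3$ the SDP also has entrywise inequalities. These can be enforced by taking a nonnegative factor, but the resulting problem has spurious local maxima at every rank, even without noise (Proposition 1). The question is whether some low-rank factorization is benign for $K\ge3$ all the way to the threshold.

**Our contributions.** We answer this question affirmatively with the smooth problem
$$
\max_{\|v_1\|=\dots=\|v_n\|=1}\ \sum_{i,j}C_{ij}\,|v_i^*v_j|^2,\qquad v_i\in\mathbb F^K,\tag{2}
$$
where $\mathbb F$ is $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. For fixed $K$, the following statements hold with high probability.

1. Above the information-theoretic threshold, every second-order critical point of (2) encodes the planted partition exactly. The community sizes may be unequal and unknown.
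2. Whenever the Chernoff information $\mathcal I$ of the model diverges, every second-order critical point has error rate at most $e^{-(1-o(1))\mathcal I}$. This includes graphs whose average degree grows arbitrarily slowly, with no trimming of high degrees.
3. For $\mathbb F=\mathbb H$, both statements remain true after an adversary adds any set of edges inside communities.

All three follow from one deterministic theorem. Its main ingredient is a random tangent direction that draws each community toward a chosen line (Lemma 1).

**Organization.** Section 2 describes the model and earlier methods. Section 3 presents the factorization, and Section 4 states the guarantees. The Supplementary Material contains the proofs and a discussion of limitations.

## 2 Background on Planted Partitions and Related Computational Methods

Fix a partition $G_1,\dots,G_K$ of $[n]$. Write $n_k=|G_k|$, $m=\min_kn_k$, and $\sigma(i)=k$ for $i\in G_k$. Edges appear independently, with probability $p$ inside communities and $q<p$ between them. Problem (1) maximizes the likelihood when
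$$
\tau=\frac1\lambda\log\frac{1-q}{1-p},\qquad \lambda=\log\frac{p(1-q)}{q(1-p)}.\tag{3}
$$
The difficulty of recovery is measured by the Chernoff information
$$
\mathcal I=\min_{k\ne l}\max_{t\in[0,1]}\big\{n_k\varphi(t)+n_l\varphi(1-t)\big\},\qquad
\varphi(t)=-\log\big(p^{1-t}q^t+(1-p)^{1-t}(1-q)^t\big).\tag{4}
$$
Suppose $p=\alpha\log n/n$, $q=\beta\log n/n$ and the proportions $n_k/n$ converge. Then $\mathcal I/\log n$ converges to the Chernoff–Hellinger divergence of Abbe and Sandon (2015). Exact recovery is possible when this limit exceeds $1$ and impossible when it is below $1$. For equal sizes, the threshold is $(\sqrt\alpha-\sqrt\beta)^2=K$. For nearly equal sizes, $e^{-(1+o(1))\mathcal I}$ is the minimax misclassification rate (Zhang and Zhou, 2016).

Let $Z^\star_{ij}=1\{\sigma(i)=\sigma(j)\}$. After an affine change of variable, the relaxation of Frieze and Jerrum (1997) is
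$$
\max_Z\big\{\langle C,Z\rangle:\ Z_{ii}=1,\ \ Z\ge0,\ \ Z\succeq\mathbf 1\mathbf 1^T/K\big\}.\tag{5}
$$
Perry and Wein (2017) proved that it returns $Z^\star$ above the threshold, for unknown sizes. Fei and Chen (2020) proved that an SDP attains the optimal error exponent when $K=2$. For general $K$, the statistical limits are also reached by local refinement of a sufficiently good initial estimate (Gao et al., 2017; Wang et al., 2021). Our concern is the whole landscape, with no condition on the initial point.

For two equal communities, Bandeira et al. (2016) proved that the rank-two factorization is benign under a strong signal condition. Ling (2023) came within a constant factor of the threshold. McRae et al. (2024) approached the threshold as the rank grows, and allowed a monotone adversary. Rakoto Endor and Waldspurger (2024) and McRae (2025) reached it at fixed rank, the latter at rank two.

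For entrywise constraints, Kulis et al. (2007) and Zhuang et al. (2024) restrict the $K$-means SDP to $Z=UU^T$ with $U\ge0$. The latter prove local linear convergence, and Xu et al. (2025) obtain global guarantees by assuming a benign landscape. The analogous restriction for graphs is used by Wang and Kolter (2020):
$$
\max_{U\in\mathbb R^{n\times r}}\big\{\langle C,UU^T\rangle:\ U\ge0,\ \text{every row of }U\text{ has norm }1\big\}.\tag{6}
$$
Zhang (2025) showed that nonnegativity creates spurious local optima in matrix recovery. The same happens in (6).

**Proposition 1 (Spurious maxima of the nonnegative factorization).** *Let $K\ge3$ and $C_{ij}=B_{\sigma(i)\sigma(j)}$, where $B$ is symmetric with positive diagonal and negative off-diagonal entries. For every $r\ge K$, problem (6) has a non-global local maximizer that merges two communities.*

## 3 Our Proposal: Community Detection via Squared Factorization

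We also build the inequalities into the factor, but in a way that leaves the search space without a boundary. For unit vectors $V=(v_1,\dots,v_n)$ in $\mathbb F^K$, put
$$
\rho_i=v_iv_i^*,\qquad Z(V)_{ij}=|v_i^*v_j|^2=\langle\rho_i,\rho_j\rangle,\qquad F(V)=\langle C,Z(V)\rangle,
$$
where $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. The matrix $Z(V)$ is entrywise nonnegative and has unit diagonal. Moreover, $Z(V)-\mathbf 1\mathbf 1^T/K$ is the Gram matrix of the matrices $\rho_i-\mathrm{Id}/K$. Hence $Z(V)$ is feasible for (5). Every partition is obtained by assigning orthonormal vectors to its parts, so (2) lies between (1) and (5).

For $K=2$ and $\mathbb F=\mathbb R$, the identity $2\cos^2t=1+\cos2t$ turns (2) into the usual rank-two factorization. Squared inner products also appear in models of liquid crystals (Lebwohl and Lasher, 1972) and in completely positive semidefinite matrices (Laurent and Piovesan, 2015). The repulsive part of $F$ is the frame potential, which on its own has no spurious local minima (Benedetto and Fickus, 2003).

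We use the Riemannian gradient and Hessian on the product of the $n$ unit spheres. Call $V$ *$(\delta_1,\delta_2)$-critical* if
$$
\|\operatorname{grad}F(V)\|\le\delta_1\quad\text{and}\quad \operatorname{Hess}F(V)[X,X]\le\delta_2\|X\|^2\ \text{ for all tangent }X.
$$
A *second-order critical point* is a $(0,0)$-critical point. Every local maximizer is one. We measure error by
$$
\mathcal E(V)=\min_{f_1,\dots,f_K\text{ orthonormal}}\ \sum_{i=1}^n\big(1-|f_{\sigma(i)}^*v_i|^2\big),\tag{7}
$$
so that $\mathcal E(V)=0$ exactly when $Z(V)=Z^\star$.

> **Algorithm 1.**
>
> 1. From any initial point, compute a $(1/n,1)$-critical point of (2) by the Riemannian trust-region method.
> 2. Repeat $K$ times. Choose the vertex $i$ with the most unassigned $j$ satisfying $\|\rho_i-\rho_j\|_F\le0.2$. Form a class from all unassigned $j$ satisfying $\|\rho_i-\rho_j\|_F\le0.4$.
> 3. Assign any remaining vertices arbitrarily.

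A gradient or Hessian-vector product costs $O(K|E|+K^2n)$ operations, where $E$ is the edge set.

## 4 Theoretical Analysis

**Assumption A (Planted partition regime).** The numbers $K\ge2$ and $R\ge K$ are fixed. We have $m\ge n/R$ and $q<p\le\min\{Rq,1/2\}$, and $\mathcal I\to\infty$ as $n\to\infty$.

**Theorem 1 (Benign landscape down to the threshold).** *Suppose Assumption A holds, let $\tau$ be given by (3), and let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. The following hold with probability $1-o(1)$.*

*(a) Every second-order critical point $V$ of (2) satisfies $\mathcal E(V)\le n\exp\big(-\mathcal I+O(\mathcal I^{3/4})\big)$.*

*(b) If $\liminf\mathcal I/\log n>1$, every second-order critical point is a global maximizer and satisfies $Z(V)=Z^\star$.*

*(c) If $\mathbb F=\mathbb H$, then (a) and (b) hold simultaneously for all graphs obtained by adding edges inside communities.*

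*(d) If the sizes are equal, then (a)–(c) hold simultaneously with $\tau$ replaced by any $\tau'$ such that $\min\{p-\tau',\tau'-q\}\ge(p-q)/(2R)$.*

**Corollary 1 (Recovery from any initial point).** *Under Assumption A, Algorithm 1 takes polynomially many iterations. With probability $1-o(1)$, it misclassifies at most $ne^{-(1-o(1))\mathcal I}$ vertices, and none if $\liminf\mathcal I/\log n>1$. The extensions (c) and (d) apply as well.*

These results follow from a statement that involves no random model.

**Assumption B (Signal and noise).** The cost matrix is a sum $C=\bar C+W+S+P$ of real symmetric matrices with the following properties.

- $\bar C_{ij}=B_{\sigma(i)\sigma(j)}$, where $B_{kk}\ge b>0$, $B_{kl}\le-b$ for $k\ne l$, and $|B_{kl}|\le\bar b$ for all $k,l$.
- $\|W\|_{\rm op}\le\eta$ and $\sum_{i,j}|S_{ij}|\le\zeta$.
- $P$ is entrywise nonnegative, and $P_{ij}=0$ when $\sigma(i)\neq\sigma(j)$. If $\mathbb F\ne\mathbb H$, then $P=0$.

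Define the signal strength, the condition number and the relative noise level by
$$
\Lambda=bm,\qquad \kappa=\frac{\bar bn}{bm},\qquad \epsilon=\frac{\eta+\zeta/n}{\Lambda}.
$$
With $C^\circ=C-P$, define the margin of vertex $i$ by
$$
\gamma_i=\min_{l\ne\sigma(i)}\gamma_{il},\qquad \gamma_{il}=\sum_{j\in G_{\sigma(i)}}C^\circ_{ij}-\sum_{j\in G_l}C^\circ_{ij}.
$$

**Theorem 2 (Error of critical points).** *There is a universal constant $c_0\ge1$ with the following property. Suppose Assumption B holds, and let $\theta>0$ satisfy $c_0\kappa^{10}\sqrt\epsilon\,\Lambda\le\theta\le\Lambda$. Then every $(\zeta/\sqrt n,\eta)$-critical point $V$ satisfies*
$$
\mathcal E(V)\le\frac1\theta\Big(2\sum_{i=1}^n(\theta-\gamma_i)_++c_0\zeta\Big).\tag{8}
$$
*In particular, if $\zeta=0$ and all margins are at least $\theta$, every second-order critical point satisfies $Z(V)=Z^\star$.*

**Proof sketches.** The proof has a global part and a local part. In the global part, we draw each community toward the top eigenvector of its mean field. This increases $F$ to second order unless the community is already concentrated near one line. We then rotate a whole community toward a direction orthogonal to the other $K-1$ lines. This shows that the lines are nearly orthogonal.

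In the local part, we draw each community toward its line in the closest orthonormal basis. The gain is a sum of vertex errors weighted by their margins. The only loss that could be as large comes from coherent displacements of whole communities. Stationarity under rotations shows that these displacements are of lower order.

**Implications of the theorem.** Part (b) matches the threshold of the SDP (5) with $nK$ real variables. For equal sizes, $p$ and $q$ need not be known. Indeed, the edge density of the random graph is $q+(p-q)(1/K+o(1))$ with high probability by Chebyshev's inequality, so it is a valid $\tau'$ in part (d).

Theorem 2 places no bound on $P$. It therefore allows, for example, planted cliques that dominate the spectrum of $A$. Over the reals, such a statement is false.

**Proposition 2 (Real vectors are not robust).** *Let $\mathbb F=\mathbb R$ and $n_1\ge10$, and let $\bar C$ be as in Assumption B. There is a symmetric nonnegative $P$ supported on $G_1\times G_1$ such that (2), with $C=\bar C+P$, has a local maximizer with $\mathcal E(V)>0$.*

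# Supplementary Material

## A Additional details of the algorithm and propositions

**Rounding.** We show that if $200\,\mathcal E(V)<m/2$, then Steps 2 and 3 misclassify at most $200\,\mathcal E(V)$ vertices, up to relabeling.

Let $f_1,\dots,f_K$ attain (7). Call $i$ *good* if $\|\rho_i-f_{\sigma(i)}f_{\sigma(i)}^*\|_F\le0.1$. The square of this distance is $2(1-|f_{\sigma(i)}^*v_i|^2)$, so at most $200\,\mathcal E(V)$ vertices are not good.

Suppose each earlier round removed all the good vertices of one community and no other good vertices. The ball of radius $0.2$ around a remaining good vertex contains more than $m/2$ unassigned vertices. The chosen ball therefore contains an unassigned good vertex, say from $G_k$, and its center is within $0.3$ of $f_kf_k^*$. All good vertices of $G_k$ are within $0.4$ of this center. All other good vertices are at distance at least $\sqrt2-0.4$. The claim follows by induction. ∎

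**Proof of Proposition 1.** Partition $[r]$ into nonempty sets $N_2=\{1\},N_3,\dots,N_K$. Give the vertices of $G_1\cup G_2$ the first coordinate vector. For $k\ge3$, give the vertices of $G_k$ the normalized indicator of $N_k$.

Let $U$ be a nearby feasible point, and let $x$ be the sum of its entries outside the original support. We may assume that its entries on the original support are at least $1/(2\sqrt r)$. We compare the two objective values term by term.

- Terms inside a community cannot increase.
- Inner products between $G_1$ and $G_2$ are at least $1-x^2$, so these terms gain $O(x^2)$.
- All other terms were zero and have negative coefficients. Each new positive entry of $U$ lies in a column used by another group. These terms therefore lose at least $x\min_{k\neq l}|B_{kl}|/(2\sqrt r)$.

The net change is nonpositive for small $x$, so the point is a local maximizer. The planted partition has a strictly larger value. ∎

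**Proof of Proposition 2.** We use a projective version of the twisted states of oscillator rings (Wiley et al., 2006). Index $G_1$ cyclically by $0,\dots,N-1$, where $N=n_1$. Let $P$ be $M$ times the adjacency matrix of this cycle. Then
$$
F(V)=\langle\bar C,Z(V)\rangle+2M(N-\ell(V)),\qquad \ell(V)=\sum_j\big(1-(v_j^Tv_{j+1})^2\big).
$$
Let $\mathcal U$ be the open set on which $\prod_jv_j^Tv_{j+1}<0$. On its boundary one factor vanishes, so $\ell\ge1$. The choice $v_j=(\cos(\pi j/N),\sin(\pi j/N),0,\dots,0)$ lies in $\mathcal U$ and has $\ell\le\pi^2/N<1$. For large $M$, the maximum of $F$ over the closure of $\mathcal U$ is thus attained in $\mathcal U$, at a local maximizer. This point has $\mathcal E>0$, because the product equals $1$ whenever $\mathcal E=0$. ∎

## B Proof of Theorem 2

We state three lemmas, deduce the theorem, and then prove the lemmas.

### B.1 Notations

Scalars in $\mathbb F$ multiply vectors on the right. Over $\mathbb R$, $\mathbb C$ and $\mathbb H$ alike, $\operatorname{Re}\operatorname{tr}(XY)=\operatorname{Re}\operatorname{tr}(YX)$, and the spectral theorem and polar decomposition hold. An unmarked matrix norm is the Frobenius norm, and $[X,Y]=XY-YX$. In this appendix, $\lesssim$ hides universal constants that do not depend on $c_0$.

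Throughout, $V$ is $(\zeta/\sqrt n,\eta)$-critical, $\mathcal E=\mathcal E(V)$, and $R_k=\sum_{i\in G_k}\rho_i$. The hypotheses imply $K\le n/m\le\kappa$ and $\kappa^{10}\sqrt\epsilon\le1$. For any matrices $X_i,Y_j$ of a common size,
$$
\Big|\sum_{i,j}W_{ij}\langle X_i,Y_j\rangle\Big|\le\eta\Big(\sum_i\|X_i\|^2\Big)^{1/2}\Big(\sum_j\|Y_j\|^2\Big)^{1/2}.\tag{9}
$$
We bound sums against $S$ by $|\langle S,M\rangle|\le\zeta\max_{i,j}|M_{ij}|$.

### B.2 Properties of critical points

Averaging the Hessian over random directions is an established tool in landscape analysis (Mei et al., 2017; McRae and Boumal, 2024). The first lemma uses directions adapted to (2). The sign identity behind its quaternionic case is a discrete relative of the instability of harmonic maps into quaternionic projective space (Howard and Wei, 1986; Ohnita, 1986).

**Lemma 1 (Drawing communities toward lines).** *Let $f_1,\dots,f_K$ be any unit vectors. Put $Q_k=f_kf_k^*$, $\Delta_i=\rho_i-Q_{\sigma(i)}$ and $s_i=1-|f_{\sigma(i)}^*v_i|^2=\|\Delta_i\|^2/2$. There is a real positive semidefinite matrix $H$, with $H_{ij}=0$ for $\sigma(i)\ne\sigma(j)$, such that*
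$$
H_{ii}=2s_i,\qquad \sum_{i,j\in G_k}H_{ij}\ge\frac1K\Big(\sum_{i\in G_k}s_i\Big)^2,\tag{10}
$$
*and such that the matrix $T_{ij}=H_{ij}-\langle\Delta_i,\rho_j\rangle-\langle\rho_i,\Delta_j\rangle$ satisfies*
$$
\langle C^\circ,T\rangle\le\frac\eta2\sum_is_i+\zeta.\tag{11}
$$

Since $H\succeq0$, we also have $|H_{ij}|\le2$ and $|\langle W,H\rangle|\le\eta\operatorname{tr}H=2\eta\sum_is_i$.

**Lemma 2 (Global bound).** *We have $\mathcal E\lesssim\kappa^4\sqrt\epsilon\,n$.*

**Lemma 3 (Coherent displacements).** *Let $f_1,\dots,f_K$ attain (7), and put $D_k=\sum_{i\in G_k}\Delta_i$. Then*
$$
\sum_k\|D_k\|\lesssim\kappa^{3/2}\big(\kappa\mathcal E+\epsilon\sqrt{n\mathcal E}+\zeta/\Lambda\big).
$$

### B.3 Proof of the error bound

Apply Lemma 1 to a basis attaining (7), so that $\sum_is_i=\mathcal E$. Expanding $\rho_j=Q_{\sigma(j)}+\Delta_j$ gives
$$
T_{ij}=-\langle\Delta_i,Q_{\sigma(j)}\rangle-\langle Q_{\sigma(i)},\Delta_j\rangle-2\langle\Delta_i,\Delta_j\rangle+H_{ij}.
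$$
Since $\sum_l|f_l^*v_i|^2=1$, the linear terms satisfy
$$
-\sum_jC^\circ_{ij}\langle\Delta_i,Q_{\sigma(j)}\rangle=\sum_{l\ne\sigma(i)}\gamma_{il}|f_l^*v_i|^2\ge\gamma_is_i.
$$
By (9) and $\langle\bar C,H\rangle\ge0$, the other terms satisfy
$$
\sum_{i,j}C^\circ_{ij}\langle\Delta_i,\Delta_j\rangle\le\bar b\Big(\sum_k\|D_k\|\Big)^2+2\eta\mathcal E+2\zeta,\qquad \langle C^\circ,H\rangle\ge-2\eta\mathcal E-2\zeta.
$$
Substitution into (11) yields
$$
\sum_i\gamma_is_i\le\bar b\Big(\sum_k\|D_k\|\Big)^2+4\eta\mathcal E+4\zeta.\tag{12}
$$
Now use $\bar b=\kappa\Lambda/n$, then Lemma 3, then Lemma 2 and $\zeta\le\epsilon n\Lambda$:
$$
\bar b\Big(\sum_k\|D_k\|\Big)^2\lesssim\kappa^6\Lambda\frac{\mathcal E^2}n+\kappa^4\epsilon^2\Lambda\mathcal E+\kappa^4\frac{\zeta^2}{n\Lambda}\lesssim\kappa^{10}\sqrt\epsilon\,\Lambda\mathcal E+\zeta.
$$
Also $\eta\le\epsilon\Lambda$. For $c_0$ large enough, (12) therefore gives $\sum_i\gamma_is_i\le(\theta\mathcal E+c_0\zeta)/2$. Finally, $0\le s_i\le1$ implies
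$$
\theta\mathcal E\le\sum_i\gamma_is_i+\sum_i(\theta-\gamma_i)_+.
$$
These two inequalities prove (8). ∎

### B.4 Proof of lemmas

**Proof of Lemma 1.** Let $w_1,\dots,w_K$ be independent standard Gaussian vectors in $\mathbb F^K$, scaled so that each coordinate has mean squared modulus $1$. For $i\in G_k$, define
$$
\alpha_i=v_i^*f_k,\qquad a_i=f_k-v_i\alpha_i,\qquad \xi_i=w_k^*v_i,\qquad x_i=a_i\xi_i,\qquad y_i=a_i\bar\alpha_i.
$$
Then $v_i^*a_i=0$ and $\|a_i\|^2=s_i$. Thus $X=(x_i)$ and $Y=(y_i)$ are tangent vectors, with $\mathbb E\|X\|^2=\sum_is_i$ and $\|Y\|\le\sqrt n$. Along the geodesic with initial velocity $X$,
$$
\dot\rho_i=x_iv_i^*+v_ix_i^*,\qquad \ddot\rho_i=2x_ix_i^*-2\|x_i\|^2\rho_i.
$$

*The matrix $H$.* Set $H_{ij}=\mathbb E\langle\dot\rho_i,\dot\rho_j\rangle$. This matrix is positive semidefinite and has diagonal $2s_i$. It vanishes between communities by independence. For $i\in G_k$,
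$$
f_k^*\dot\rho_iw_k=s_i|\xi_i|^2+\bar\alpha_i(v_i^*w_k)(a_i^*w_k).
$$
The last term has mean zero, because $v_i^*a_i=0$ makes its two Gaussian factors independent. Hence
$$
\sum_{i\in G_k}s_i=\mathbb E\,f_k^*\Big(\sum_{i\in G_k}\dot\rho_i\Big)w_k.
$$
The Cauchy–Schwarz inequality and $\mathbb E\|w_k\|^2=K$ now give (10).

*The inequality for $C$.* Expanding $Q_k$ with $f_k=a_i+v_i\alpha_i$ gives
$$
-\Delta_i=(a_ia_i^*-s_i\rho_i)+(y_iv_i^*+v_iy_i^*).
$$
The first bracket is $\frac12\mathbb E\ddot\rho_i$. The second is the derivative of $\rho_i$ in direction $Y$. Therefore
$$
\langle C,T\rangle=\tfrac12\,\mathbb E\operatorname{Hess}F(V)[X,X]+\langle\operatorname{grad}F(V),Y\rangle\le\frac\eta2\sum_is_i+\zeta.
$$
This proves (11) when $P=0$.

*Quaternions.* It remains to show that $\langle P,T\rangle\ge0$ when $\mathbb F=\mathbb H$. We show that $T_{ij}\ge0$ for all $i,j\in G_k$.

Multiplying $v_j$ by a unit scalar changes neither $\rho_j$ nor $\dot\rho_j$. We may thus assume that $g=v_i^*v_j\in[0,1]$. Then $\xi_j-g\xi_i$ is centered and independent of $\xi_i$. For any quaternion $z$,
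$$
\mathbb E\,\xi_iz\xi_i=\tfrac14(z+\mathbf iz\mathbf i+\mathbf jz\mathbf j+\mathbf kz\mathbf k)=-\tfrac12\bar z.
$$
Write $u=|\alpha_i|^2+|\alpha_j|^2$ and $h=\operatorname{Re}(\bar\alpha_j\alpha_i)$. Direct expansion gives
$$
\operatorname{Re}(a_j^*a_i)=1-u+gh,\qquad v_j^*a_i=\alpha_j-g\alpha_i,\qquad v_i^*a_j=\alpha_i-g\alpha_j,
$$
and
$$
\langle\dot\rho_i,\dot\rho_j\rangle=2g\operatorname{Re}\big(\bar\xi_j(a_j^*a_i)\xi_i\big)+2\operatorname{Re}\big((v_j^*a_i)\xi_i(v_i^*a_j)\xi_j\big).
$$
Taking expectations,
$$
H_{ij}=2g^2(1-u+gh)-g\big((1+g^2)h-gu\big).
$$
Since $T_{ij}=H_{ij}+u-2g^2$, we obtain
$$
T_{ij}=(1-g^2)(u-gh).
$$
This is nonnegative because $|h|\le u/2$. ∎

**Proof of Lemma 2.** Put $\nu=\eta n+\zeta=\epsilon nbm$.

*Step 1: each community is close to a line.* Apply Lemma 1 with $f_k$ a top eigenvector of $M_k=\sum_lB_{kl}R_l$. Then $\langle M_{\sigma(i)},\Delta_i\rangle\le0$ for every $i$. By (10) and the Cauchy–Schwarz inequality,
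$$
\langle\bar C,T\rangle=\langle\bar C,H\rangle-2\sum_i\langle M_{\sigma(i)},\Delta_i\rangle\ge\frac b{K^2}\Big(\sum_is_i\Big)^2.
$$
We have $|\langle W,T\rangle|\le(2+2\sqrt2)\eta n$ and $|\langle S,T\rangle|\le4\zeta$. Thus (11) gives $\langle\bar C,T\rangle\le6\nu$. Since $m\le n/K$, it follows that $\sum_is_i\le n\sqrt{6K\epsilon}$.

Let $u_k$ be a unit top eigenvector of $R_k$, and put $e_k=n_k-u_k^*R_ku_k$. Then $e_k\le\sum_{i\in G_k}s_i$, so
$$
e:=\sum_ke_k\le n\sqrt{6K\epsilon}.\tag{13}
$$
The matrix $R_k-n_ku_ku_k^*$ is the difference of two positive semidefinite matrices of trace $e_k$. Hence
$$
|\langle R_k-n_ku_ku_k^*,M\rangle|\le e_k\|M\|_{\rm op}\qquad\text{for all }M\succeq0.\tag{14}
$$

*Step 2: the lines are nearly orthogonal.* Fix $k$ and put $\delta=\nu+\bar bne$. We claim that
$$
bm^2\sum_{l\ne k}|u_l^*u_k|^2\le4\delta.\tag{15}
$$
Choose a unit vector $z$ orthogonal to the $K-1$ vectors $u_l$, $l\ne k$, and normalize its phase so that $u_k^*z$ is real. Write $z=u_k\cos t_0+z'\sin t_0$, where $z'$ is a unit vector orthogonal to $u_k$. Let $\Omega=z'u_k^*-u_kz'^*$. The matrices $O_t=e^{t\Omega}$ are unitary, and their entries are affine in $\cos t$ and $\sin t$.

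Replacing $v_i$ by $O_tv_i$ for all $i\in G_k$ turns $F$ into $2\psi(t)$ plus a constant, where
$$
\psi(t)=\sum_{i\in G_k,\,j\notin G_k}C_{ij}|v_j^*O_tv_i|^2.
$$
The matrix $P$ does not enter this sum. The velocity and acceleration of the curve have norm at most $\sqrt n$, so criticality gives $|\psi'(0)|\le\delta$ and $\psi''(0)\le\delta$.

The vector $O_tu_k$ moves on a great circle and equals $z$ at $t=t_0$. Consequently, for some $L\ge0$,
$$
\psi_0(t):=\sum_{l\ne k}B_{kl}n_kn_l|u_l^*O_tu_k|^2=-L\sin^2(t-t_0).
$$
By (9) and (14),
$$
\sup_t|\psi(t)-\psi_0(t)|\le\nu+\bar b\sum_{l\ne k}(e_kn_l+n_ke_l)\le\delta.
$$
The difference $\psi-\psi_0$ is a trigonometric polynomial of degree at most two. By Bernstein's inequality, its first two derivatives are bounded by $2\delta$ and $4\delta$. Therefore $L|\sin2t_0|\le3\delta$ and $-2L\cos2t_0\le5\delta$. The inequality $1-\cos y\le|\sin y|+2(-\cos y)_+$ then gives $-\psi_0(0)=L\sin^2t_0\le4\delta$. This proves (15).

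*Step 3: an orthonormal basis.* Let $U$ have columns $u_k$, and write $U=O(U^*U)^{1/2}$ with $O$ unitary. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, (13) and (15) give
$$
\|U-O\|^2\le\|U^*U-\mathrm{Id}\|^2\le\frac{4K\delta}{bm^2}\le4\kappa\Big(\kappa\epsilon+\kappa^2\frac en\Big)\lesssim\kappa^4\sqrt\epsilon.
$$
For unit vectors $u,f$ we have $\|uu^*-ff^*\|^2\le2\|u-f\|^2$. Using the columns of $O$ in (7), we conclude that
$$
\mathcal E\le2e+2n\|U-O\|^2\lesssim\kappa^4\sqrt\epsilon\,n.\qquad∎
$$

**Proof of Lemma 3.** Fix $k\ne l$ and a unit scalar $\omega$. Put
$$
\Omega=f_l\omega f_k^*-f_k\bar\omega f_l^*,\qquad \Gamma=f_l\omega f_k^*+f_k\bar\omega f_l^*.
$$
Then $[\Omega,Q_k]=\Gamma$, $[\Omega,Q_l]=-\Gamma$, and $[\Omega,Q_c]=0$ for $c\ne k,l$. Also $\langle\Gamma,Q_c\rangle=0$ for all $c$, and $R_c=n_cQ_c+D_c$. The basis is optimal in (7), so the derivative of the sum in (7) under $f_c\mapsto e^{t\Omega}f_c$ vanishes. This says that
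$$
\langle\Gamma,D_k\rangle=\langle\Gamma,D_l\rangle.\tag{16}
$$

Next rotate only the vectors of $G_k$ by $e^{t\Omega}$. The gradient bound gives
$$
\Big|\sum_{i\in G_k,\,j\notin G_k}C_{ij}\langle[\Omega,\rho_i],\rho_j\rangle\Big|\le\zeta.\tag{17}
$$
The matrix $P$ does not enter (17), and $S$ contributes at most $2\zeta$. For $W$, use
$$
\langle[\Omega,\rho_i],\rho_j\rangle=\langle[\Omega,\rho_i],\Delta_j\rangle+\langle[\Omega,\Delta_i],Q_{\sigma(j)}\rangle.
$$
By (9) and $\|\Omega\|_{\rm op}=1$, its contribution is at most $6\eta\sqrt{n\mathcal E}$.

For Hermitian $X,Y$ we have $\langle[\Omega,X],Y\rangle=-\langle X,[\Omega,Y]\rangle$. Together with (16), this shows that $\bar C$ contributes
$$
B_{kl}(n_k+n_l)\langle\Gamma,D_k\rangle+n_k\sum_{c\ne k,l}B_{kc}\langle\Gamma,D_c\rangle+\sum_{c\ne k}B_{kc}\langle[\Omega,D_k],D_c\rangle.
$$
For $j\notin G_k\cup G_l$ we have $|\langle\Gamma,\Delta_j\rangle|\le2|f_k^*v_j||f_l^*v_j|\le s_j$. The second term is therefore at most $\bar bn\mathcal E$ in absolute value. Since $\sum_c\|D_c\|\le\sqrt{2n\mathcal E}$, the absolute value of the third is at most
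$$
2\bar b\|D_k\|\sum_{c\ne k}\|D_c\|\le\frac{\bar b}2\Big(\sum_c\|D_c\|\Big)^2\le\bar bn\mathcal E.
$$
Thus (17) implies
$$
2\Lambda|\langle\Gamma,D_k\rangle|\le2\bar bn\mathcal E+6\eta\sqrt{n\mathcal E}+3\zeta.
$$
Choose $\omega$ so that $\langle\Gamma,D_k\rangle=2|f_l^*D_kf_k|$. Then
$$
|f_l^*D_kf_k|\le x:=\kappa\mathcal E+2\epsilon\sqrt{n\mathcal E}+\zeta/\Lambda.
$$

Let $\mathcal E_k=\sum_{i\in G_k}s_i$. In the basis $(f_c)$, the $(k,k)$ entry of $D_k$ is $-\mathcal E_k$. Deleting row and column $k$ leaves a positive semidefinite matrix of trace $\mathcal E_k$. Hence $\|D_k\|\le\sqrt{2K}\,x+2\mathcal E_k$. Summing over $k$ proves the lemma. ∎

## C Proof of Theorem 1 and Corollary 1

Constants in this appendix may depend on $K$ and $R$. Put $d=np$.

**Step 1: scales.** We have
$$
\lambda=\int_q^p\frac{dx}{x(1-x)}\asymp\frac{p-q}p,
$$
and $\tau$ is the mean of the density on $[q,p]$ proportional to $1/(x(1-x))$. This density varies by a factor of at most $R$. Hence $p-\tau$ and $\tau-q$ are both at least $(p-q)/(2R)$. In Assumption B, take
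$$
B_{kk}=p-\tau,\qquad B_{kl}=q-\tau\ \ (k\neq l),\qquad b=\frac{p-q}{2R},\qquad \bar b=p-q.
$$
Then $\kappa\le2R^2$ and $\Lambda\asymp n(p-q)$.

The function $\Phi_{kl}(t)=n_k\varphi(t)+n_l\varphi(1-t)$ is concave and vanishes at $0$. Its slope there is $n_k\lambda(p-\tau)+n_l\lambda(\tau-q)\le n\lambda(p-q)$. If $t_{kl}$ maximizes it on $[0,1]$, then
$$
\mathcal I\le\Phi_{kl}(t_{kl})\le t_{kl}\,n\lambda(p-q).\tag{18}
$$
In the other direction, $\varphi(1/2)\ge(\sqrt p-\sqrt q)^2/2$ gives $\mathcal I\ge m(p-q)^2/(4p)$. Therefore
$$
\mathcal I\asymp n(p-q)^2/p\asymp\lambda\Lambda.\tag{19}
$$
Finally, $\varphi\le-\log(1-p)\le2p$ on $[0,1]$. Thus $\mathcal I\le2d$, and $d\to\infty$.

**Step 2: noise.** We use Theorem 1.1 of Le et al. (2017). For a graph with independent edges of probability at most $d/n$, it gives the following with probability at least $1-1/n$. If the edges at any set of at most $10n/d$ vertices are deleted, and the remaining graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\mathbb EA\|_{\rm op}\lesssim\sqrt d+\sqrt{d'}$.

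Delete the edges at vertices of degree greater than $10d$, and let $Y$ be the sum of the degrees of these vertices. For each degree $D$,
$$
\mathbb E[D\,1\{D>10d\}]\le\mathbb Ee^{2D-10d}\le e^{(e^2-1)d-10d}\le e^{-3d}.
$$
By Markov's inequality, $2Y\le ne^{-2d}$ with probability $1-o(1)$. On this event at most $10n/d$ vertices were selected. Set
$$
W=A'-\mathbb EA-(p-\tau)\mathrm{Id},\qquad S=A-A',
$$
and let $P$ be the adjacency matrix of the added edges, if any. Then $C=\bar C+W+S+P$. We may take $\eta\asymp\sqrt d$, and
$$
\zeta_0:=\sum_{i,j}|S_{ij}|\le2Y\le ne^{-\mathcal I}.
$$
For either choice $\zeta\in\{\zeta_0,\zeta_0+n^{-1/2}\}$, (19) gives $\epsilon\lesssim\mathcal I^{-1/2}$. Put
$$
\theta=c_1n(p-q)\mathcal I^{-1/4}.
$$
For a large enough constant $c_1$ and all large $n$, this $\theta$ satisfies the hypothesis of Theorem 2.

**Step 3: margins.** Let $i\in G_k$, $l\ne k$ and $t=t_{kl}$. The variable $\lambda(A_{ij}-\tau)$ is the log-likelihood ratio of $\mathrm{Bernoulli}(p)$ to $\mathrm{Bernoulli}(q)$. By independence,
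$$
\mathbb Ee^{-t\lambda\gamma_{il}}=e^{-(n_k-1)\varphi(t)-n_l\varphi(1-t)}\le e^{1-\mathcal I}.
$$
Equations (18) and (19) give $1\le t\lambda\theta\lesssim\mathcal I^{3/4}$ for large $n$. It follows that both $\theta^{-1}(2\theta-\gamma_{il})_+$ and $1\{\gamma_{il}<2\theta\}$ are at most $e^{t\lambda(2\theta-\gamma_{il})}$. Summing over $i$ and $l$ gives
$$
\mathbb E\,\frac1\theta\sum_i(2\theta-\gamma_i)_+\le ne^{-\mathcal I+O(\mathcal I^{3/4})},\qquad \Pr\big(\min_i\gamma_i<2\theta\big)\le ne^{-\mathcal I+O(\mathcal I^{3/4})}.\tag{20}
$$

**Step 4: conclusion.** For (a), apply Markov's inequality to the first bound in (20), losing a factor $e^{\mathcal I^{3/4}}$. Then use (8) with $\zeta=\zeta_0$, noting that $\theta\to\infty$.

For (b), the second bound in (20) tends to zero. Also, $\zeta_0$ is a nonnegative integer smaller than $1$, so it vanishes. Theorem 2 gives $Z(V)=Z^\star$ at every second-order critical point. A global maximizer exists by compactness and is such a point, so all of them are global maximizers.

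For (c), none of the events above depends on $P$.

For (d), the same $b$ and $\bar b$ are valid for every admissible $\tau'$, and $\|W\|_{\rm op}$ changes by at most $1$. With equal sizes, each margin changes by $|\tau'-\tau|\le\theta$. The bounds (20), stated with $2\theta$, absorb this change. ∎

**Proof of Corollary 1.** The trust-region method with a second-order retraction reaches a $(\delta_1,\delta_2)$-critical point from any start. Its iteration count is polynomial in $1/\delta_1$, $1/\delta_2$, the range of the objective, and the Lipschitz constants of the gradients and Hessians of its pullbacks (Boumal et al., 2019). With the exponential map as retraction, the range and these constants are polynomial in $n$, since $|C_{ij}|\le1$.

Apply Theorem 2 with $\zeta=\zeta_0+n^{-1/2}$ and $\eta\ge1$, which covers all $(1/n,1)$-critical points. This adds $o(1)$ to the bound on $\mathcal E(V)$. By Appendix A, the number of misclassified vertices is at most $200\,\mathcal E(V)$. That number is an integer, so both claims follow. ∎

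## D Discussion

Our results have four limitations.

- Theorem 2 is non-asymptotic in $K$, but its dependence on $\kappa$ is crude. It does not cover the range $K=o(\log n)$ in which the SDP is sharp for equal sizes (Agarwal et al., 2017).
- The adversary may add edges inside communities but may not delete edges between them. The SDP tolerates both operations, as do the two-community factorizations of McRae et al. (2024).
- Theorem 2 allows a general matrix $B$ with the stated signs, but we prove sharpness only for the planted partition model. For other block models, (1) is no longer the likelihood.
- The iteration bound in Corollary 1 is a generic polynomial one. Whether a local method solves (2) in nearly linear time from every initial point remains open.
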